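# A Short Regret Analysis of Explore-then-Commit for Bandits with Latent Linear Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choi, Sattar, Jedra, Fazel and Dean showed that explore-then-commit has $\tilde O(T^{2/3})$ regret when rewards are bilinear in the action and in the hidden state of an unknown stable linear system. We give a short, self-contained proof for the same algorithm under the same assumptions. During exploration, the products of any two distinct regression features form a sequence of independent fair signs, including for the lags that the regression omits. The normal equations then bound the total coefficient error by half of itself plus a small remainder, and one deterministic comparison turns this into a regret bound. The only probabilistic tools are the scalar sub-Gaussian tail bound and a union bound. The guarantee holds both with high probability and in expectation.

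## 1 Introduction

A recommendation or an advertisement earns a payoff and also changes the preferences of the person who sees it. Choi et al. (2025) model this effect by

$$
r_t=u_t^\top Cx_t+z_t,\qquad x_{t+1}=Ax_t+Bu_t+w_t. \tag{1}
$$

The learner chooses $u_t$ and sees only the reward $r_t$. The state $x_t$, the matrices $A,B,C$ and the noises $w_t,z_t$ are hidden. Their explore-then-commit (ETC) algorithm plays random signs, fits a truncated model by least squares, and then plays the best sequence for the fitted model. Their main result (Theorem 3 there) bounds its regret by $\tilde O(T^{2/3})$ with high probability.

Their proof has three probabilistic parts. A fourth-moment computation and an imported blocking-and-covering theorem bound the smallest eigenvalue of the Gram matrix. Self-normalized martingale bounds control the noise. A Freedman-type inequality controls the truncation bias. The regret is then split into three terms involving block Toeplitz matrices.

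We instead measure the error in the entrywise $\ell_1$ norm, over all lags at once. This norm controls rewards on a hypercube, and it can be bounded directly from the normal equations, without inverting a matrix.

**Contributions:**

- **Estimation:** One observation about products of signs replaces both the eigenvalue bound and the analysis of truncation bias. Conditioning on the actions replaces the martingale bounds.
- **Regret:** One comparison between the true and fitted objectives gives the $\tilde O(T^{2/3})$ theorem, with explicit constants and at every confidence level.

**Organization:** §2 sets up the problem, and §3 states the algorithm and the main theorem. §4 gives the estimation bound, from which §5 derives the theorem. §6 discusses earlier work and §7 concludes. The appendix proves the intermediate results.

**Notations:** We write $[m]=\{1,\dots,m\}$, and $\|\cdot\|$ for the Euclidean or spectral norm. Constants in $O(\cdot)$ may depend on the system, and $\tilde O(\cdot)$ also suppresses logarithms. A *fair sign* is uniform on $\{-1,+1\}$.

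A centered random vector $X$ has *variance proxy* $\Sigma$ if $\mathbb E e^{q^\top X}\le e^{q^\top\Sigma q/2}$ for all $q$. A fair sign has proxy $1$, and proxies add over independent sums. For a scalar $X$ with proxy $v$, the Chernoff bound gives

$$
\Pr\big(|X|>\sqrt{2v\ell}\big)\le 2e^{-\ell}\qquad(\ell>0). \tag{2}
$$

## 2 Problem Formulation

System (1) runs for $t=0,\dots,T$ from $x_0=0\in\mathbb R^n$, with actions $u_t\in[-1,1]^p$. We work in the setting of Choi et al.

**Assumption 1.** (a) The spectral radius satisfies $\rho(A)<1$. (b) The pairs $(w_t,z_t)$ are i.i.d., centered, and independent of the learner's randomization. The noises $w_t$ and $z_t$ have variance proxies $\Sigma_w$ and $\sigma_z^2$.

### 2.1 Rewards in Coordinates

Let $G_k=CA^{k-1}B$ be the Markov parameter at lag $k\ge1$. For an index $a=(k,i,j)$ in $I=[T]\times[p]\times[p]$, define a coefficient and a feature by

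$$
g_a=(G_k)_{ij},\qquad \chi_{t,a}=u_{t,i}\,u_{t-k,j},
$$

where $u_s=0$ for $s<0$. Unrolling (1) gives

$$
r_t=\sum_{a\in I}g_a\chi_{t,a}+y_t+z_t,\qquad y_t=\sum_{s=0}^{t-1}u_t^\top CA^{t-1-s}w_s. \tag{3}
$$

For a truncation length $L$, let $I_L\subseteq I$ consist of the $d=p^2L$ indices with lag at most $L$. Our bounds involve

$$
\mu=p\sum_{k\ge1}\|G_k\|,\qquad
\Lambda=\sum_{k\ge0}\|CA^k\Sigma_w^{1/2}\|,\qquad
\sigma=\sigma_z+\sqrt p\,\Lambda,\qquad
\tau_L=\sum_{a\in I\setminus I_L}|g_a|.
$$

Fix $\rho\in(\rho(A),1)$. Since $\|A^k\|=O(\rho^k)$, the constants $\mu,\Lambda,\sigma$ are finite, and $\tau_L=O(\rho^L)$ uniformly in $T$.

### 2.2 Objective and Regret

A fixed sequence $u=(u_0,\dots,u_T)$ has expected total reward

$$
J(u)=\sum_{0\le s<t\le T}u_t^\top G_{t-s}u_s .
$$

The benchmark is a maximizer $u^\star$ of $J$ over the hypercube. Because $J$ is affine in each scalar coordinate, we may take every entry of $u^\star$ to be $\pm1$.

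If a policy $\pi$ plays the random sequence $u^\pi$, its pseudo-regret and its expected regret are

$$
R_T=J(u^\star)-J(u^\pi),\qquad \bar R_T=J(u^\star)-\mathbb E\sum_{t=0}^Tr_t .
$$

## 3 Main Result: Explore-then-Commit

We recall the algorithm of Choi et al. in the notation above. Its inputs are integers $1\le L<H<T$.

### 3.1 Exploration Phase

For $t=0,\dots,H$, the coordinates of $u_t$ are drawn as independent fair signs. The learner then takes any least-squares solution

$$
\hat g\in\arg\min_{h\in\mathbb R^{I_L}}\sum_{t=L+1}^H\Big(r_t-\sum_{a\in I_L}h_a\chi_{t,a}\Big)^2. \tag{4}
$$

We extend $\hat g$ by zero to all of $I$, and let $\hat G_k$ be the matrix with entries $\hat g_{(k,i,j)}$.

### 3.2 Commit Phase

The learner plays vectors $u_{H+1},\dots,u_T\in\{-1,+1\}^p$ that maximize

$$
\hat J(u)=\sum_{H<s<t\le T}u_t^\top\hat G_{t-s}u_s. \tag{5}
$$

As in the analysis of Choi et al. (their §5), the maximization is exact. An approximate solver adds its optimization gap to the bound below.

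### 3.3 Regret Guarantee

For $\delta\in(0,1)$, set

$$
\ell=\log(4dp^2T/\delta),\qquad \eta=\sqrt{8\ell/H}.
$$

**Theorem 1.** *Under Assumption 1, with probability at least $1-\delta$, ETC satisfies*

$$
R_T\le 2\mu(H+1)+4T(\bar\sigma d\eta+\tau_L), \tag{6}
$$

*where $\bar\sigma=\sigma$ if $d\eta\le\frac12$, and $\bar\sigma=\mu$ otherwise. The same bound holds if the exploration actions in $u^\pi$ are replaced by zero.*

*In particular, let $H=\lceil T^{2/3}\rceil$ and $L=\lceil c\log T\rceil$ for a constant $c\ge 1/(3\log(1/\rho))$. Then, with probability at least $1-\delta$,*

$$
R_T=O\Big(T^{2/3}\log T\,\sqrt{\log(T/\delta)}\Big).
$$

*With these choices we also have $\bar R_T=\tilde O(T^{2/3})$.*

Choi et al. define regret as $\bar R_T$. The random quantity that they bound with high probability is $R_T$ with the exploration actions replaced by zero. Theorem 1 covers both.

## 4 Main Result: Parameter Estimation

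The estimation bound rests on the following lemma. It says that each fitted feature is nearly orthogonal to the noise and to every other feature, whether fitted or omitted.

**Lemma 2.** *Suppose $H\ge2L$, and let $N=H-L$. With probability at least $1-\delta$, for all $a\in I_L$ and all $b\in I\setminus\{a\}$,*

$$
\Big|\sum_{t=L+1}^H\chi_{t,a}\chi_{t,b}\Big|\le N\eta,
\qquad
\Big|\sum_{t=L+1}^H\chi_{t,a}(y_t+z_t)\Big|\le \sigma N\eta. \tag{7}
$$

Substituting (7) into the normal equations gives the error bound.

**Theorem 3.** *If $d\eta\le\frac12$, then with probability at least $1-\delta$, every solution of (4) satisfies*

$$
\|\hat g-g\|_1:=\sum_{a\in I}|\hat g_a-g_a|\le 2(\sigma d\eta+\tau_L).
$$

Both proofs are in Appendix A. The norm includes the omitted lags, so truncation needs no further treatment.

The condition on $\eta$ asks for about $p^4L^2$ samples, up to logarithms. The separate estimation theorem of Choi et al. (their Theorem 4) asks for about $p^2L^2$, and we do not reprove that finer result. Theorem 1 needs neither condition, because (6) is trivially true when $d\eta>\frac12$.

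## 5 Regret Analysis

We regard $\hat J$ as a function of the whole sequence $u$ that ignores the first $H+1$ actions. Then $u^\pi$ maximizes $\hat J$ over all sign sequences, so it suffices to compare $\hat J$ with $J$.

### 5.1 Upper Bounding the Objective Error

**Proposition 4.** *For every $u\in[-1,1]^{p(T+1)}$,*

$$
|J(u)|\le\mu T,\qquad |J(u)-\hat J(u)|\le\Delta:=\mu(H+1)+T\|\hat g-g\|_1 .
$$

The committed actions depend on the exploration noise, so $\bar R_T$ need not equal $\mathbb ER_T$. The next bound handles the difference and is used only for the claim about $\bar R_T$.

**Proposition 5.** *ETC satisfies $|\bar R_T-\mathbb ER_T|\le p\Lambda(H+1)$.*

Both propositions are proved in Appendix B.

### 5.2 Final Regret Analysis

*Proof of Theorem 1.* If $d\eta>\frac12$, Proposition 4 gives $R_T\le2\mu T\le4T\mu d\eta$, and (6) holds.

Otherwise, Proposition 4 and the optimality of $u^\pi$ give

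$$
J(u^\star)\le\hat J(u^\star)+\Delta\le\hat J(u^\pi)+\Delta\le J(u^\pi)+2\Delta .
$$

Thus $R_T\le2\Delta$, and Theorem 3 yields (6). Replacing the exploration actions by zero leaves $\hat J(u^\pi)$ unchanged, so the same argument applies to that sequence.

For the stated $H$ and $L$, we have $\tau_L=O(T^{-1/3})$ and $d\eta=O\big(T^{-1/3}\log T\sqrt{\log(T/\delta)}\big)$. This gives the high-probability rate.

Finally, take $\delta=1/T$. Since $R_T\le2\mu T$ always, the failure event contributes at most $2\mu$ to $\mathbb ER_T$. Proposition 5 then gives $\bar R_T=\tilde O(T^{2/3})$. ∎

## 6 Related Work

The bandit model, the algorithm and the $\tilde O(T^{2/3})$ theorem are due to Choi et al. (2025). Their estimator and eigenvalue bound come from Sattar et al. (2025). The tutorial of Sattar et al. (2026) keeps the division into excitation, truncation bias and a self-normalized noise term. Those methods allow more general input distributions, whereas our argument uses the random signs that ETC plays.

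Hwang et al. (2026) obtain the better rate $\tilde O(\sqrt T)$ in this model with a different, adaptive algorithm. Their proof uses a cyclic approximation, confidence sets and an elliptical potential. They also distinguish pseudo-regret from expected regret and bound the gap. Proposition 5 is the counterpart of that step for ETC.

The ingredients of our proof are classical. The independence of shifted products of random signs is familiar from work on correlations of binary sequences (Mercer, 2006; Schmidt, 2017). Haupt et al. (2010) control random Toeplitz designs through entrywise Gram bounds and diagonal dominance, and Kekatos and Giannakis (2011) extend this approach to Volterra designs. Absorbing off-diagonal terms into the error is a standard coherence argument in sparse recovery (see Donoho et al., 2006). The chain of inequalities in §5.2 is the usual one for empirical risk minimization. Our contribution is to apply these ideas to the untruncated coefficient vector, where they suffice for the whole regret theorem.

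## 7 Conclusion

The $\tilde O(T^{2/3})$ guarantee for ETC follows from a scalar tail bound, the normal equations and a uniform comparison of two objectives. The argument relies on the exploration actions being independent of the noise. It would be interesting to find an equally short analysis of an adaptive algorithm with $\tilde O(\sqrt T)$ regret.

## Appendix A: Parameter Estimation

In this appendix, $\sum_t$ runs over $t=L+1,\dots,H$.

### A.1 Proof of Lemma 2

*Feature sums.* Fix $a\in I_L$ and $b\ne a$. Discard the times $t$ smaller than the lag of $b$, since $\chi_{t,b}=0$ there. At each remaining time, cancelling squares writes $\chi_{t,a}\chi_{t,b}$ as a product of distinct signs $u_{s,i}$ over an index set $S_t$. This set is nonempty because $a\ne b$, and $S_{t+1}$ is $S_t$ shifted forward by one time step.

Order the signs by time, and then by coordinate. The last sign of $S_t$ comes after every sign in the earlier sets. Conditionally on all signs preceding it, the earlier products are fixed and the product at time $t$ is a fair sign. The products are therefore independent fair signs, and their sum has variance proxy $H$.

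*Noise sums.* Condition on $u_0,\dots,u_H$, which are independent of the noise. Then $\sum_t\chi_{t,a}z_t$ has proxy $H\sigma_z^2$. Collecting the coefficient of each $w_s$ in (3) gives

$$
\sum_t\chi_{t,a}y_t=\sum_{s=0}^{H-1}c_s^\top w_s,\qquad
c_s^\top=\sum_{t=\max(s,L)+1}^{H}\chi_{t,a}\,u_t^\top CA^{t-1-s}.
$$

The vectors $c_s$ are fixed by the conditioning, and $\|\Sigma_w^{1/2}c_s\|\le\sqrt p\,\Lambda$ by the triangle inequality. Since the $w_s$ are independent, this sum has proxy $Hp\Lambda^2$.

*Union bound.* There are $d(p^2T-1)+2d\le2dp^2T$ sums in total. By (2), outside an event of probability at most $4dp^2Te^{-\ell}=\delta$, the three kinds of sums are bounded in absolute value by

$$
\sqrt{2H\ell},\qquad \sigma_z\sqrt{2H\ell},\qquad \sqrt p\,\Lambda\sqrt{2H\ell},
$$

respectively. Since $N\ge H/2$, we have $\sqrt{2H\ell}\le N\eta$, and (7) follows. ∎

### A.2 Proof of Theorem 3

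The hypothesis says $H\ge32d^2\ell$, which implies $H\ge2L$. Work on the event of Lemma 2, and let $e=\hat g-g\in\mathbb R^I$.

For $a\in I_L$ and $L<t\le H$ we have $\chi_{t,a}^2=1$. By (3), the normal equation of (4) for coordinate $a$ is therefore

$$
Ne_a=\sum_t\chi_{t,a}(y_t+z_t)-\sum_{b\in I\setminus\{a\}}e_b\sum_t\chi_{t,a}\chi_{t,b}.
$$

Hence (7) gives $|e_a|\le\eta(\sigma+\|e\|_1)$. Sum this over the $d$ fitted coordinates, and add the omitted ones, where $e_a=-g_a$:

$$
\|e\|_1\le d\eta\,(\sigma+\|e\|_1)+\tau_L\le\tfrac12\|e\|_1+\sigma d\eta+\tau_L .
$$

Rearranging proves the theorem. ∎

## Appendix B: Regret Analysis

### B.1 Proof of Proposition 4

Group the terms of $J$ and $\hat J$ by the earlier time $s\in\{0,\dots,T-1\}$. All entries of $u$ lie in $[-1,1]$, so for each $s$,

$$
\Big|\sum_{t=s+1}^Tu_t^\top G_{t-s}u_s\Big|\le\mu,\qquad
\Big|\sum_{t=s+1}^Tu_t^\top(G_{t-s}-\hat G_{t-s})u_s\Big|\le\|\hat g-g\|_1 .
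$$

Summing the first inequality over all $s$ bounds $|J(u)|$. Summing the first over $s\le H$ and the second over $s>H$ bounds $|J(u)-\hat J(u)|$. ∎

### B.2 Proof of Proposition 5

Summing (3) over time and using $\mathbb Ez_t=0$ gives

$$
\mathbb ER_T-\bar R_T=\sum_{0\le s<t\le T}\mathbb E\big[u_t^\top CA^{t-1-s}w_s\big].
$$

All actions are determined by the exploration data and the learner's randomization. They are therefore independent of $w_s$ for $s>H$, and those terms vanish.

For the remaining terms, variance is at most variance proxy, so each of the $p$ coordinates of $CA^kw_s$ has second moment at most $\|CA^k\Sigma_w^{1/2}\|^2$. It follows that

$$
\mathbb E|u_t^\top CA^kw_s|\le\mathbb E\|CA^kw_s\|_1\le p\,\|CA^k\Sigma_w^{1/2}\|.
$$

Summing over $k\ge0$ and $s=0,\dots,H$ gives $p\Lambda(H+1)$. ∎
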